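\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of the Park--Martins Sufficient Condition
for Augmented Distributed Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Martins proved that a network of augmented observers on a connected
undirected graph can estimate the state of a detectable discrete-time LTI
system, provided that the spectral radius of the system and the consensus step
size obey bounds set by the Laplacian eigenvalues of the graph. Their proof
rests on the theory of decentralized fixed modes.

We prove the same theorem, under the same hypotheses, by writing down the gains.
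Each observer simulates the disagreement caused by its own corrections and
subtracts it from its measurement residual. The error dynamics then become a
cascade of stable recursions. From system theory, the proof uses only the Kalman
decomposition and the existence of a Luenberger gain for a detectable pair.
\end{abstract}

\section{Introduction}

This note concerns $m$ observers that jointly monitor the LTI system
\begin{equation}\label{eq_plant}
  x(k+1)=Ax(k), \qquad y_i(k)=C_ix(k), \quad i\in\{1,\dots,m\},
\end{equation}
where $x(k)\in\mathbb{R}^n$ and $y_i(k)\in\mathbb{R}^{r_i}$. Observer $i$ reads
$y_i$ and communicates with its neighbors in a fixed undirected graph. Its task
is to produce an estimate $\hat x_i$ with $\hat x_i(k)-x(k)\to0$. The pair
$(A,C)$, with $C=(C_1^T,\dots,C_m^T)^T$, is detectable, but none of the pairs
$(A,C_i)$ need be.

Park and Martins \cite{pm_acc} introduced an observer that combines a consensus
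update with an additional, \emph{augmented}, state. They showed that stabilizing
gains exist when the spectral radius of $A$ is small enough relative to the
Laplacian spectrum and the consensus step size lies in a specified interval.
Their proof analyzes generalized eigenvectors of a Kronecker product, builds a
Kalman decomposition of the whole network for each observer, and checks a rank
condition for every partition of the observers. It concludes with two theorems
of decentralized control: the rank characterization of fixed modes
\cite{anderson,davison}, and the stabilization theorem of Wang and Davison
\cite{wang_davison}. Their later necessary and sufficient conditions
\cite{pm_cdc,pm_tac} also rely on decentralized control theory, as does the
construction of Wang and Morse \cite{wang_morse}.

Mitra and Sundaram \cite{mitra} avoid that theory by changing the observer. They
split the state into one substate per sensor, and they design a separate set of
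consensus weights for each substate. Other designs use high-gain coupling in
continuous time \cite{han}, several communication rounds per sample \cite{wlma},
or separate coupling gains for the Jordan blocks of $A$ \cite{fattore}. These
arguments do not give the theorem of \cite{pm_acc}, in which one prescribed
weight matrix acts on the whole state, once per sample.

Our contribution is a short constructive proof of that theorem. The idea is as
follows. If all observers could add the same correction $u$ to their estimates,
they would steer their average without disturbing their disagreement. A single
observer has the same effect on the average if it adds $mu$ to its own estimate.
This does create disagreement. Under the hypotheses of the theorem, however, the
disagreement obeys a stable recursion driven by $u$, so the observer can
simulate it and remove it from its residual. This device is an adaptation of the
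Smith predictor and of internal model control \cite{smith,garcia}, and the
separation of average and disagreement is standard in consensus theory
\cite{xiao}. To arrange the $m$ observers in a cascade, we use the decomposition
of Mitra and Sundaram, whose short proof we include. To our knowledge, this
combination and the resulting gains are new.

\textbf{Notation and standard facts:}
\begin{itemize}
\item $L$ is the Laplacian matrix of the graph, with eigenvalues
$0=\lambda_1\le\lambda_2\le\dots\le\lambda_m$. The set $\mathcal N_i$ consists
of $i$ and its neighbors. For a matrix $M$ with $m\times m$ blocks,
$\mathcal P(M)\le\mathcal P(L)$ means that $M_{ij}=0$ whenever $[L]_{ij}=0$.

\item $e_i$ is the $i$-th standard basis vector of $\mathbb{R}^m$, and
$\one=e_1+\dots+e_m$. We often abbreviate $v(k)$ and $v(k+1)$ to $v$ and $v^+$.

\item $\rho(F)$ is the spectral radius of $F$, and $F$ is \emph{stable} if
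$\rho(F)<1$. If $F$ is stable, $v^+=Fv+w$ and $w\to0$, then $v\to0$. Kronecker
products satisfy $\rho(F\otimes F')=\rho(F)\rho(F')$.

\item A pair $(F,D)$ is \emph{detectable} if $Fv=\lambda v$, $Dv=0$ and
$|\lambda|\ge1$ imply $v=0$, for complex $\lambda$ and $v$. It is
\emph{observable} if this holds without the restriction on $\lambda$. We use two
textbook facts about real pairs \cite{hespanha}.
\begin{itemize}
\item[(F1)] $(F,D)$ is detectable if and only if $F-KD$ is stable for some real
matrix $K$.
\item[(F2)] (Kalman decomposition) In a suitable real basis,
$F=\left(\begin{smallmatrix}F_1&0\\ \ast&F'\end{smallmatrix}\right)$ and
$D=(D_1,\,0)$, with $(F_1,D_1)$ observable. Here and below, blocks may be empty.
\end{itemize}
\end{itemize}

Section~\ref{sec_problem} recalls the augmented observer. Section~\ref{sec_main}
states and proves the theorem, and Section~\ref{sec_disc} discusses what the
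construction saves and what it costs.

\section{Problem Formulation}\label{sec_problem}

The augmented observer of \cite{pm_acc} is
\begin{equation}\label{eq_observer}
\begin{split}
  \hat x_i^+&=\sum_{j\in\mathcal N_i}\big[\mathbf w_{ij}A\hat x_j
     +\mathbf H_{ij}(y_j-C_j\hat x_j)+\mathbf S_{ij}z_j\big],\\
  z_i^+&=\sum_{j\in\mathcal N_i}\big[\mathbf R_{ij}z_j
     +\mathbf Q_{ij}(y_j-C_j\hat x_j)\big],
\end{split}
\end{equation}
where $z_i\in\mathbb{R}^{\mu_i}$ is the augmented state of observer $i$. As in
\cite[Section II]{pm_acc}, the weight matrix $\W=(\mathbf w_{ij})$ has the form
\[
  \W=I_m-\alpha L, \qquad \alpha>0 .
\]
What remains to be chosen are the dimensions $\mu_i$ and the gain parameters
$\mathbf H_{ij}\in\mathbb{R}^{n\times r_j}$,
$\mathbf S_{ij}\in\mathbb{R}^{n\times\mu_j}$,
$\mathbf Q_{ij}\in\mathbb{R}^{\mu_i\times r_j}$ and
$\mathbf R_{ij}\in\mathbb{R}^{\mu_i\times\mu_j}$.

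Stack the errors $\epsilon_i=x-\hat x_i$ into a vector $\epsilon$ and the $z_i$
into a vector $z$, and let $\bar C=\operatorname{diag}(C_1,\dots,C_m)$. Since
the rows of $\W$ sum to one, \eqref{eq_plant} and \eqref{eq_observer} give
\begin{equation}\label{eq_error}
  \begin{pmatrix}\epsilon^+\\ z^+\end{pmatrix}
  =\begin{pmatrix}\W\otimes A-\mathbf H\bar C&-\mathbf S\\
                  \mathbf Q\bar C&\mathbf R\end{pmatrix}
   \begin{pmatrix}\epsilon\\ z\end{pmatrix}.
\end{equation}
The problem is to make \eqref{eq_error} stable under the sparsity constraint
\begin{equation}\label{eq_sparsity}
  \mathcal P(\mathbf H),\ \mathcal P(\mathbf S),\ \mathcal P(\mathbf Q),\
  \mathcal P(\mathbf R)\ \le\ \mathcal P(L).
\end{equation}

\section{Main Result}\label{sec_main}

We begin with the statement. Its proof follows two propositions about $\W$ and
one lemma about $(A,C)$.

\begin{thm}[Park and Martins {\cite[Theorem 3.1]{pm_acc}}]\label{thm_main}
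Let $(A,C)$ be detectable, let the graph be connected, and assume that
\begin{equation}\label{eq_rho}
  \rho(A)<\frac{\lambda_m+\lambda_2}{\lambda_m-\lambda_2}.
\end{equation}
Let $\W=I_m-\alpha L$, where $\alpha>0$ is any number with
\begin{equation}\label{eq_alpha}
  \lambda_2^{-1}\big(1-\rho(A)^{-1}\big)<\alpha<
  \lambda_m^{-1}\big(1+\rho(A)^{-1}\big).
\end{equation}
Then there are dimensions $\mu_1,\dots,\mu_m$ and real gain parameters
$\mathbf H,\mathbf S,\mathbf Q,\mathbf R$ that satisfy \eqref{eq_sparsity} and
make \eqref{eq_error} stable.
\end{thm}

The proof gives slightly more: all four gain matrices are block diagonal, and
$\mu_1+\dots+\mu_m=mn$.

\begin{remark}[Conventions]
A positive number divided by zero is read as $+\infty$ when
$\lambda_2=\lambda_m$ or $\rho(A)=0$. Condition \eqref{eq_rho} says exactly that
the interval \eqref{eq_alpha} is nonempty. Connectedness is implicit in
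\cite{pm_acc}, since $\lambda_2^{-1}$ appears in the
statement.\footnote{Nothing is lost. If $\lambda_2=0<\lambda_m$, then
\eqref{eq_rho} reads $\rho(A)<1$. In that case $\W\otimes A$ is stable for every
positive $\alpha$ below the upper bound in \eqref{eq_alpha}, and zero gains
suffice.} We allow $\mu_i=0$. If positive dimensions are preferred, such an
observer can be given a decoupled scalar state with $z_i^+=0$.
\end{remark}

\subsection{Preliminary Results for $\W=I_m-\alpha L$}

Fix $\alpha$ as in the theorem. The disagreement among the observers is governed
by the matrix
\[
  \W_0=\W-\tfrac1m\one\one^T .
\]

\begin{prop}\label{prop_W}
We have $\one^T\W=\one^T$ and $\W_0\one=0$, and $\W_0\otimes A$ is stable.
\end{prop}

\begin{proof}
The two identities hold because $L$ is symmetric and $L\one=0$. On the
orthogonal complement of $\one$, the matrix $\W_0$ agrees with $\W$ and has the
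eigenvalues $1-\alpha\lambda_j$, $j\ge2$. By \eqref{eq_alpha},
\[
  -\rho(A)^{-1}<1-\alpha\lambda_m\le1-\alpha\lambda_j\le1-\alpha\lambda_2
  <\rho(A)^{-1}.
\]
Hence $\rho(\W_0)\rho(A)<1$.
\end{proof}

The next proposition is the main step. It shows how one observer can correct the
errors $\eta$ of the entire network for a system that it can detect by itself.

\begin{prop}\label{prop_single}
Let $F\in\mathbb{R}^{p\times p}$, $D\in\mathbb{R}^{r\times p}$ and
$K\in\mathbb{R}^{p\times r}$ be such that $F-KD$ and $\W_0\otimes F$ are stable.
Then, for each $i$, the following system in $\eta,\zeta\in\mathbb{R}^{mp}$ is
stable:
\begin{equation}\label{eq_single}
\begin{split}
  \eta^+&=(\W\otimes F)\,\eta-me_i\otimes u,\\
  \zeta^+&=(\W_0\otimes F)\,\zeta+(\one-me_i)\otimes u,\\
  u&=K(e_i^T\otimes D)(\eta-\zeta).
\end{split}
\end{equation}
\end{prop}

\begin{proof}
Let $a$ be the average of the $m$ blocks of $\eta$, and let $d$ be the
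difference between the disagreement $\eta-\one\otimes a$ and its simulation
$\zeta$:
\[
  a=\tfrac1m(\one^T\otimes I_p)\,\eta, \qquad d=\eta-\one\otimes a-\zeta .
\]
Since $\one^T\W=\one^T$, averaging the first line of \eqref{eq_single} gives
$a^+=Fa-u$. Since $(\W\otimes F)\eta=(\W_0\otimes F)\eta+\one\otimes Fa$, it
follows that
\[
  \eta^+-\one\otimes a^+=(\W_0\otimes F)\,\eta+(\one-me_i)\otimes u .
\]
Subtracting the second line of \eqref{eq_single} and using $\W_0\one=0$, we get
\[
  d^+=(\W_0\otimes F)(\eta-\zeta)=(\W_0\otimes F)\,d ,
\]
so $d\to0$. Next, $\eta-\zeta=\one\otimes a+d$ gives
$u=KDa+K(e_i^T\otimes D)d$, and therefore
\[
  a^+=(F-KD)\,a-K(e_i^T\otimes D)\,d .
\]
Thus $a\to0$, and so $u\to0$. The second line of \eqref{eq_single} now gives
$\zeta\to0$. Finally, $\eta=d+\one\otimes a+\zeta\to0$. All solutions of the
linear system \eqref{eq_single} tend to zero, so it is stable.
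\end{proof}

\subsection{Gain Parameters in Closed Form}

The following lemma assigns to each observer a part of the state that it can
detect. It is the multi-sensor decomposition of \cite[Proposition 1]{mitra},
with the unobservable part merged into the last block.

\begin{lemma}\label{lem_stair}
If $(A,C)$ is detectable, there is a nonsingular matrix $T=(T_1,\dots,T_m)$,
with $T_i\in\mathbb{R}^{n\times n_i}$ and $n_i\ge0$, such that
\[
  T^{-1}AT=\begin{pmatrix}A_{11}&&0\\ \vdots&\ddots&\\
                          A_{m1}&\cdots&A_{mm}\end{pmatrix},
  \qquad
  C_iT=(C_{i1},\dots,C_{ii},0,\dots,0),
\]
and every pair $(A_{ii},C_{ii})$ is detectable.
\end{lemma}

\begin{proof}
Apply (F2) to one output after another. The induction is written out in the
Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Take $T$ from Lemma~\ref{lem_stair}. By (F1), choose $K_i$ so that
$A_{ii}-K_iC_{ii}$ is stable. Set $\mu_i=mn_i$ and $G_i=e_i^T\otimes C_{ii}$,
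and define block diagonal gains by
\begin{equation}\label{eq_gains}
\begin{aligned}
  \mathbf H_{ii}&=mT_iK_i, &\qquad
  \mathbf S_{ii}&=-\mathbf H_{ii}G_i,\\
  \mathbf Q_{ii}&=(\one-me_i)\otimes K_i, &
  \mathbf R_{ii}&=\W_0\otimes A_{ii}-\mathbf Q_{ii}G_i .
\end{aligned}
\end{equation}
These satisfy \eqref{eq_sparsity}, because the diagonal entries of $L$ are
nonzero. With $u_i=K_i(C_i\epsilon_i-G_iz_i)$, the error dynamics
\eqref{eq_error} read
\[
  \epsilon^+=(\W\otimes A)\,\epsilon-\sum_{i=1}^m me_i\otimes T_iu_i,
  \qquad
  z_i^+=(\W_0\otimes A_{ii})\,z_i+(\one-me_i)\otimes u_i .
\]

Make the invertible change of variables
$\epsilon=\sum_j(I_m\otimes T_j)\eta_j$. Thus $\eta_j\in\mathbb{R}^{mn_j}$ lists
the errors of all $m$ observers in the $j$-th part of the state. By
Lemma~\ref{lem_stair}, $AT_j=\sum_{i\ge j}T_iA_{ij}$, while $C_iT_j$ equals
$C_{ij}$ for $j\le i$ and vanishes for $j>i$. Hence
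\begin{align*}
  \eta_i^+&=(\W\otimes A_{ii})\,\eta_i-me_i\otimes u_i
            +\sum_{j<i}(\W\otimes A_{ij})\,\eta_j,\\
  z_i^+&=(\W_0\otimes A_{ii})\,z_i+(\one-me_i)\otimes u_i,\\
  u_i&=K_i(e_i^T\otimes C_{ii})(\eta_i-z_i)
            +\sum_{j<i}K_i(e_i^T\otimes C_{ij})\,\eta_j .
\end{align*}
This system is block lower triangular in $(\eta_1,z_1),\dots,(\eta_m,z_m)$. Its
$i$-th diagonal block, obtained by deleting the sums over $j<i$, is
\eqref{eq_single} with $(F,D,K)=(A_{ii},C_{ii},K_i)$. Since
$\rho(A_{ii})\le\rho(A)$, Proposition~\ref{prop_W} shows that
$\W_0\otimes A_{ii}$ is stable. By Proposition~\ref{prop_single}, every diagonal
block is stable, and hence so is \eqref{eq_error}.
\end{proof}

\begin{remark}[Convergence rate]
In the proof of Proposition~\ref{prop_single}, the map
$(\eta,\zeta)\mapsto(d,a,\zeta)$ is injective, and $(d,a,\zeta)$ obeys a block
triangular recursion with diagonal blocks $\W_0\otimes F$, $F-KD$ and
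$\W_0\otimes F$. With the gains \eqref{eq_gains}, every eigenvalue of
\eqref{eq_error} is therefore an eigenvalue of $\W_0\otimes A$ or of some
$A_{ii}-K_iC_{ii}$.
\end{remark}

\begin{remark}[Other weight matrices]
Symmetry of $\W$ is not essential. Suppose that $\W\one=\one$, $\pi^T\W=\pi^T$
and $\pi^T\one=1$ for a real vector $\pi$ with no zero entry, and that
$(\W-\one\pi^T)\otimes A$ is stable. For detectable $(A,C)$, the same proof then
gives block diagonal gains that stabilize \eqref{eq_error}. One takes
$\W_0=\W-\one\pi^T$ and $a=(\pi^T\otimes I_p)\eta$, and replaces the scalar
factor $m$ in \eqref{eq_single} and \eqref{eq_gains} by $1/\pi_i$.
\end{remark}

\section{Discussions and Future Work}\label{sec_disc}

Under the hypotheses of Theorem~\ref{thm_main}, the gains \eqref{eq_gains}
stabilize the error dynamics, and this is verified by substitution. Compared
with \cite{pm_acc,pm_tac}, the proof needs neither the rank test for fixed modes
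nor the decentralized stabilization theorem. It also needs no controllability or
observability analysis of the $mn$-dimensional network. Facts (F1) and (F2) are
applied only to parts of the plant, so $T$ and the $K_i$ do not depend on the
graph or on $\alpha$. Because the gains are block diagonal, neighbors exchange
only their estimates $\hat x_i$.

The construction does not minimize the order of the observers. Its augmented
states have total dimension $mn$, whereas the designs in
\cite{pm_tac,wang_morse}, which also choose the coupling between observers, need
only $m-1$ under their respective assumptions. In addition, $\mathbf R_{ii}$
involves the whole matrix $\W$. It would be useful to know whether equally
explicit gains exist with a smaller order, or with less knowledge of the graph.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem_stair}}

\begin{proof}
We use induction on the number $m$ of outputs. For $m=1$, take $T=I_n$. For
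$m>1$, fact (F2) applied to $(A,C_1)$ gives a basis in which
\[
  A=\begin{pmatrix}A_{11}&0\\ \ast&A'\end{pmatrix},\qquad
  C_1=(C_{11},\,0),\qquad C_i=(C_{i1},\,C_i')\quad(i\ge2),
\]
where $(A_{11},C_{11})$ is observable, and hence detectable. Suppose that
$A'v=\lambda v$ with $|\lambda|\ge1$, and that $C_i'v=0$ for all $i\ge2$. Then
$w=\left(\begin{smallmatrix}0\\ v\end{smallmatrix}\right)$ satisfies
$Aw=\lambda w$ and $Cw=0$, so $v=0$. Thus $A'$ is detectable from the $m-1$
outputs $C_2',\dots,C_m'$, and the induction hypothesis applies to it. The
resulting change of basis acts only on the second group of coordinates, so it
preserves $A_{11}$, $C_{11}$ and the zero blocks displayed above.
\end{proof}

\end{document}
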